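# Admissibility in the Archetype Discovery Problem: Stein's Paradox with Two Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the archetype discovery problem, estimates of $n$ policy effects are summarized by a report with $K<n$ values. The plug-in rule clusters the estimates by weighted $K$-means and reports the cluster means. We ask whether another $K$-valued rule has smaller mean squared error whatever the true effects are. For independent Gaussian estimates with arbitrary weights and known variances, the answer is yes exactly when $K\ge2$. If the variances are inversely proportional to the weights and the report must be unbiased for the average effect, the answer is yes exactly when $K\ge3$. For groups fixed in advance the thresholds are three and four, so discovering the groups lowers each threshold by exactly one, for every $n$. In particular, in the second setting no correction for the winner's curse dominates the two-group report. Our dominating rules are explicit and keep the archetype sets. Equal-sized quantile groups have the same thresholds.

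## 1 Introduction

A researcher has estimated the effect of a policy in each of $n$ covariate cells, and a policymaker asks for $K$ numbers. Choosing the groups and the numbers is the *archetype discovery problem* of Breza, Chandrasekhar, and Viviano (2025). Montiel Olea, Velez, Xu, Yu, and Zhang (2026), henceforth MVXYZ, study it under weighted squared loss. They show that Bayes rules apply weighted $K$-means to the posterior mean. They also show that the *plug-in rule*, which clusters the raw estimates, is approximately minimax in large samples.

This paper asks whether the plug-in rule is admissible. Can the researcher do uniformly better while still reporting only $K$ numbers?

There are two natural guesses. The report consists of $K$ means, so Stein's (1956) paradox might begin at $K=3$. Alternatively, the groups are chosen using the same noise that enters their means, which exaggerates the differences between them. With many cells this winner's curse is severe, so correcting it might always pay. Both guesses are wrong. The table gives the values of $K$ for which reporting the group means is inadmissible, when variances are inversely proportional to weights.

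| Competing rules | Groups fixed in advance | Groups found by $K$-means |
|---|---|---|
| All rules | $K\ge3$ (Stein, 1956) | $K\ge2$ (Theorem 1) |
| Rules unbiased for the average effect | $K\ge4$ (Lindley, 1962) | $K\ge3$ (Theorem 2) |

Our first result, Theorem 1, holds for all weights and variances. It gives a Stein paradox for two reported numbers. Near a tie between two partitions, a rule can adjust the report in different directions on the two sides of the tie. Averaged over the noise, these adjustments supply a third direction.

Our second result, Theorem 2, shows that selection contributes only one such dimension. The two-group rule searches over $2^{n-1}-1$ partitions, yet no rule that is unbiased for the average effect dominates it. This includes rules that randomize or choose other groups. The proof relies on the fact that tied two-group partitions of scalar effects are always nested.

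Our third result, Theorem 3, shows that in the setting of the table the two-group improvement cannot be found with Stein's (1981) unbiased risk estimate. Finally, Theorem 4 treats the quantile groups used by the GATES procedure of Chernozhukov, Demirer, Duflo, and Fernández-Val (2025).

The closest earlier work concerns the means of selected populations. Sackrowitz and Samuel-Cahn (1986) study minimaxity of the naive estimator, and Hwang (1993) improves on it in Bayes risk under normal priors. Abadie, Chingos, and West (2018) and Andrews, Kitagawa, and McCloskey (2024) address bias and inference after selection. Srinath and Venkataramanan (2018) use clusters as shrinkage targets for an unrestricted estimate of all $n$ means. For restricted action spaces, Chatterjee (2014) shows that least squares over a convex set is admissible up to a constant factor, and Basu, Nguyen, and Sun (2021) prove admissibility of plug-in decisions over certain compact sets. The set of $K$-valued reports is neither convex nor compact, and we know of no earlier result that decides admissibility on it. Brown (1980) obtains inadmissibility for two normal means by a different mechanism, namely loss weights that depend on the parameter.

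Our constructions are guided by Brown's (1971) link between admissibility and recurrence, and by the description of transience through flows of finite energy (Lyons, 1983). The admissibility proof uses the method of Blyth (1951), in the style of Brown and Hwang (1982).

Section 2 sets up the problem and Section 3 states the main results. Section 4 explains the mechanism with three cells, Section 5 treats quantile groups, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Basic Framework

### 2.1 The model and the plug-in rule

Let $\mathcal X$ have $n$ elements, let $p$ be a positive probability mass function on it, and fix $1\le K<n$. For $a,b\in\mathbb R^{\mathcal X}$ write
$$\langle a,b\rangle=\sum_x p(x)a(x)b(x),\qquad \|a\|^2=\langle a,a\rangle,\qquad \operatorname{av}(a)=\langle a,\mathbf 1\rangle .$$
The policy effects $\phi\in\mathbb R^{\mathcal X}$ are unknown. The researcher observes independent estimates
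$$Y(x)\sim\mathcal N\big(\phi(x),\sigma_x^2/I\big),\qquad x\in\mathcal X,$$
with known positive variances. This is the independent Gaussian case of the model in MVXYZ, except that we place no a priori bound on effects or reports.

Let $\bar\Phi_K$ be the set of functions on $\mathcal X$ with at most $K$ values. A rule $d$ maps $Y$ into $\bar\Phi_K$ and may be randomized. Its risk is $R(d,\phi)=\mathbb E_\phi\|d-\phi\|^2$. A rule is *admissible* in a class if no rule in the class has weakly smaller risk at every $\phi$ and strictly smaller risk at some $\phi$.

The plug-in rule is
$$d_0(y)\in\arg\min_{a\in\bar\Phi_K}\|a-y\|^2 .$$
For almost every $y$ it is unique and has $K$ level sets, its *archetype sets*. Let $V(y)$ be the space of functions that are constant on each of these sets. Then $d_0(y)$ is the orthogonal projection of $y$ on $V(y)$. A rule *keeps the archetype sets* if $d(y)\in V(y)$ almost everywhere.

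### 2.2 Proportional designs and the average effect

Put $\tau(x)=p(x)\sigma_x^2/I$. We call the design *proportional* if $\tau$ is constant. This covers equal weights with equal variances, and homoskedastic experiments with cell sizes proportional to $p$.

A rule is *average-unbiased* if $\mathbb E_\phi[\operatorname{av}(d)]=\operatorname{av}(\phi)$ for all $\phi$. A policymaker who aggregates such a report obtains an unbiased estimate of the average effect. The plug-in rule is average-unbiased because $\operatorname{av}(d_0(Y))=\operatorname{av}(Y)$.

In a proportional design, the projection of $Y$ on the functions constant on $K$ fixed groups is a spherical Gaussian vector of dimension $K$. Removing its average leaves dimension $K-1$. Stein's theorem then gives the fixed-group column of the table.

## 3 Admissibility of the plug-in rule

### 3.1 Comparison with all rules

**Theorem 1.** *For any weights and variances, the plug-in rule is admissible if and only if $K=1$. If $K\ge2$, there is a nonrandomized rule $d$ that keeps the archetype sets, has $d-d_0$ bounded, and satisfies*
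$$R(d,\phi)<R(d_0,\phi)\quad\text{for every }\phi\in\mathbb R^{\mathcal X}.$$

*Proof.* See Appendix A.2.

Since the inequality is strict everywhere, $d_0$ is also inadmissible on every smaller parameter space. The rule $d$ is built to settle the question of admissibility, and we do not claim that its gain is of practical size.

### 3.2 Comparison with average-unbiased rules

**Theorem 2.** *In a proportional design, the plug-in rule is admissible among average-unbiased rules if and only if $K\le2$. If $K\ge3$, the rule in Theorem 1 can be chosen so that $\operatorname{av}(d(y))=\operatorname{av}(y)$ for all $y$.*

*Proof.* See Appendix A.3.

With two groups, therefore, uniform improvements exist, but each of them biases the average effect.

**Remark 1** (*The winner's curse*). Take equal weights, $\sigma_x=\sigma$, $K=2$, and constant $\phi$. The sign of the noise $Y-\phi$ is a unit vector in $\bar\Phi_2$, so $\|d_0(Y)-\phi\|\ge\operatorname{av}(|Y-\phi|)$. The plug-in risk is thus at least $(2/\pi)\sigma^2/I$ for every $n$, while reporting the overall mean has risk $\sigma^2/(nI)$. Theorem 2 says that an average-unbiased rule cannot remove any of this gap without doing worse at some other $\phi$. This applies to shrinkage toward the overall mean, and to sample splitting, which is a randomized rule. ∎

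### 3.3 Unbiased risk estimates

In a proportional design, Stein's identity estimates $R(d_0+g,\phi)-R(d_0,\phi)$ without bias by $\|g\|^2+2\tau\operatorname{div}g$, when $g(y)\in V(y)$ and $g$ is sufficiently regular. The usual way to prove dominance is to make this expression nonpositive.

**Theorem 3.** *Let the design be proportional and $K=2$. Suppose that $g$ is locally square integrable, that $g(y)\in V(y)$ almost everywhere, and that $\|g\|^2+2\tau\operatorname{div}g\le0$ in the sense of distributions. Then $g=0$ almost everywhere.*

*Proof.* See Appendix A.4.

The positive-part James–Stein estimator is an earlier example of an inadmissible rule whose unbiased risk estimate cannot be improved; see Brown (1988) and Shao and Strawderman (1994).

## 4 Illustrative Example

This section is informal and is not used in the proofs. Take $n=3$, $K=2$, equal weights and variances, and $y_1>y_2>y_3$. The plug-in rule isolates cell 1 if $y_2$ is below the midpoint of $y_1$ and $y_3$, and isolates cell 3 otherwise. A rule that keeps these sets can move the report along $\mathbf 1$ and $(2,-1,-1)$ in the first case, and along $\mathbf 1$ and $(1,1,-2)$ in the second.

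Starting from a tie, these directions sweep out two half-planes, which join into one folded plane. An argument based on Stein's identity operates within each folded plane. It fails there for the usual reason that the dimension is two.

Now shrink the gap between the two reported values only when $y_2$ is very close to the midpoint. The two sides of this thin layer are almost equally likely. To first order, the effect on risk is that of moving along the average of $-(2,-1,-1)$ and $-(1,1,-2)$, which is proportional to $-(1,0,-1)$. This vector takes three values, and it leads from one folded plane to the next.

The layer has two costs. Its sides are not exactly equally likely, which calls for a thin layer. A thin layer needs a larger adjustment, which raises the quadratic term in the risk. When $y_1-y_3$ is of large order $\rho$, the proof controls both costs by giving the layer thickness $\rho^{-2}$ and length $\rho^4$ in the direction $\mathbf 1$.

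## 5 Extension to quantile groups

Suppose that weights and variances are equal and that $n=Kq$ for an integer $q\ge2$. The *quantile rule* sorts $Y$, forms $K$ consecutive groups of size $q$, and reports their means. It is the version of GATES that uses the same estimates for sorting and averaging. Call a rule *balanced* if its report is always constant on the sets of some partition into $K$ sets of size $q$.

**Theorem 4.** *The quantile rule is admissible among balanced rules if and only if $K=1$. It is admissible among balanced average-unbiased rules if and only if $K\le2$.*

*Proof.* See Appendix B.

Within this class, a report by terciles can be uniformly improved without changing its average, and a median split cannot.

## 6 Conclusion

Choosing archetype sets from the data lowers the threshold for Stein's paradox by exactly one, however many cells are searched.

Three questions remain. First, we have proved Theorem 2 only for proportional designs, and none of our results covers correlated estimates. Second, our admissibility statements use an unbounded parameter space, and we have not studied the plug-in rule constrained to a bounded interval. Third, it would be useful to know how large a uniform improvement on the two-group report can be.

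## References

Abadie, A., M. Chingos, and M. West (2018). Endogenous stratification in randomized experiments. *Review of Economics and Statistics* 100.

Andrews, I., T. Kitagawa, and A. McCloskey (2024). Inference on winners. *Quarterly Journal of Economics* 139.

Basu, A., T. Nguyen, and A. Sun (2021). Admissibility of solution estimators for stochastic optimization. *SIAM Journal on Mathematics of Data Science* 3. arXiv:1901.06976.

Blyth, C. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22.

Breza, E., A. Chandrasekhar, and D. Viviano (2025). Generalizability with ignorance in mind: learning what we do (not) know for archetypes discovery. Working paper.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42.

Brown, L. D. (1980). Examples of Berger's phenomenon in the estimation of independent normal means. *Annals of Statistics* 8.

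Brown, L. D. (1988). The differential inequality of a statistical estimation problem. In *Statistical Decision Theory and Related Topics IV*.

Brown, L. D., and J. T. Hwang (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* 42.

Chernozhukov, V., M. Demirer, E. Duflo, and I. Fernández-Val (2025). Generic machine learning inference on heterogeneous treatment effects in randomized experiments, with an application to immunization in India. *Econometrica* 93.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Hwang, J. T. (1993). Empirical Bayes estimation for the means of the selected populations. *Sankhyā A* 55.

Lindley, D. V. (1962). Discussion of Professor Stein's paper. *Journal of the Royal Statistical Society B* 24.

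Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Annals of Probability* 11.

Montiel Olea, J. L., A. Velez, Z. Xu, H. Yu, and S. Zhang (2026). Decision theory for the archetype discovery problem. arXiv:2606.15002.

Rourke, C., and B. Sanderson (1972). *Introduction to Piecewise-Linear Topology*. Springer.

Sackrowitz, H., and E. Samuel-Cahn (1986). Evaluating the chosen population: a Bayes and minimax approach. *IMS Lecture Notes–Monograph Series* 8.

Shao, P., and W. Strawderman (1994). Improving on the James–Stein positive-part estimator. *Annals of Statistics* 22.

Srinath, K. P., and R. Venkataramanan (2018). Cluster-seeking James–Stein estimators. *IEEE Transactions on Information Theory* 64. arXiv:1602.00542.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*, vol. 1.

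Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

## Appendix A. Proofs of Main Results

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\phi$ or on the point at which a function is evaluated. In a proportional design we rescale so that $\tau=1$. Then $Y-\phi$ is standard Gaussian for $\langle\cdot,\cdot\rangle$.

### A.1 Preliminaries

Assume here that $2\le K<n$.

*Improving fields.* Let $f_\phi$ be the density of $Y$, and let $\partial_G$ denote the derivative in direction $G$. Call a bounded measurable field $G$ *improving* if it is not almost everywhere zero, $G(y)/\tau\in V(y)$ almost everywhere, and
$$\int\partial_Gf_\phi\ \ge\ c\int\|G\|^2f_\phi\qquad\text{for all }\phi. \tag{1}$$
Put $g=G/\tau$. Then $\langle g,d_0-y\rangle=0$ and $\partial_Gf_\phi=-\langle g,y-\phi\rangle f_\phi$, so
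$$R(d_0+\epsilon g,\phi)-R(d_0,\phi)=\epsilon^2\int\|g\|^2f_\phi-2\epsilon\int\partial_Gf_\phi .$$
If $G$ is improving, a single small $\epsilon>0$ makes this negative for every $\phi$.

*Splits.* Fix $\mathcal X_0\subseteq\mathcal X$ with $n-K+2\ge3$ elements. Let $H$ be the space of functions that vanish off $\mathcal X_0$ and have average zero. For nonempty $S\subsetneq\mathcal X_0$ define the unit vector
$$v_S=\frac{\mathbf 1_S-\frac{p(S)}{p(\mathcal X_0)}\mathbf 1_{\mathcal X_0}}{\Gamma(p(S))}\in H,\qquad \Gamma(u)=\sqrt{u\big(1-u/p(\mathcal X_0)\big)} .$$
The set $\mathcal V$ of these vectors is symmetric and spans $H$. Splitting $\mathcal X_0$ along $S$ lowers the clustering objective by $\langle v_S,y\rangle^2$. Put $\Lambda(y)=\max_{v\in\mathcal V}\langle v,y\rangle$, and let $A(y)$ be the set of maximizers. A *face* is a set $A(y)$ with $y\in H\setminus\{0\}$.

**Lemma 1.** *The faces are exactly the sets $\{v_{S_1},\dots,v_{S_k}\}$ with $S_1\subsetneq\dots\subsetneq S_k$. Moreover,*
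$$\text{every face }A\text{ equals }A(w_A)\text{ for some nonzero }w_A\in\operatorname{span}A. \tag{P}$$

*Proof.* The first step is the standard uncrossing argument for submodular functions (Edmonds, 1970). If $y\in H$ and $\Lambda(y)=1$, then $\langle\mathbf 1_S,y\rangle\le\Gamma(p(S))$ for all $S\subseteq\mathcal X_0$. If equality holds for $S$ and $S'$, then
$$\Gamma(p(S))+\Gamma(p(S'))=\langle\mathbf 1_{S\cup S'}+\mathbf 1_{S\cap S'},y\rangle\le\Gamma(p(S\cup S'))+\Gamma(p(S\cap S')).$$
Since $\Gamma$ is strictly concave, $S$ and $S'$ must be nested.

Conversely, take a chain, let $A=\{v_{S_1},\dots,v_{S_k}\}$, and put $S_0=\emptyset$ and $S_{k+1}=\mathcal X_0$. Let $\hat\Gamma$ interpolate $\Gamma$ linearly between the points $p(S_j)$. On $S_j\setminus S_{j-1}$, let $w_A$ equal the slope of the $j$-th piece. This function has average zero and is constant on each layer, so it lies in $\operatorname{span}A$. The slopes strictly decrease, which gives
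$$\langle\mathbf 1_S,w_A\rangle\le\hat\Gamma(p(S))\le\Gamma(p(S)).$$
The second inequality is an equality only when $p(S)=p(S_j)$ for some $j$. In that case the first is an equality exactly when $S=S_j$. Hence $A(w_A)=A$. ∎

*Separated blocks.* Call $\mathcal X_0$ and the $K-2$ points outside it the *blocks*. Let $e\neq0$ be constant on blocks, with different values on different blocks. At $y=e$, the partitions that refine the blocks have objective zero, and all others have positive objective. By continuity and homogeneity, there is $\delta>0$ with the following property.

**(S)** If $t>0$, $\|y-te\|\le\delta t$, and $A(y)=\{v_S\}$, then the archetype sets at $y$ are $S$, $\mathcal X_0\setminus S$, and the points outside $\mathcal X_0$.

Multiplying $e$ by a large constant, we may assume $\delta=3$. If $K\ge3$, we also choose $e$ with $\operatorname{av}(e)=0$. Note that $e\perp H$.

### A.2 Proof of Theorem 1

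If $K=1$, the problem is to estimate $\operatorname{av}(\phi)$, and $d_0=\operatorname{av}(Y)\mathbf 1$. On each line $\{\phi_0+\alpha\tau:\alpha\in\mathbb R\}$, the statistic $\operatorname{av}(Y)$ is sufficient and is normal with mean $\operatorname{av}(\phi)$. A single normal observation is admissible for its mean (Blyth, 1951). So a rule that is no worse than $d_0$ on this line cannot be better at $\phi_0$.

For $K\ge2$ it suffices to construct an improving field.

#### Case 1: the design is proportional

*Coordinates.* Choose distinct $v_+,v_-\in\mathcal V$ with the largest inner product $\gamma$. Since $\dim H\ge2$, we have $-1<\gamma<1$. The vectors $u_0=(v_++v_-)/2$ and $u_1=(v_+-v_-)/2$ are nonzero and orthogonal. Almost every $y$ has a unique representation
$$y=te+(1+\rho)u_0+s\,v_\pm+z=te+(1+\rho+s)u_0\pm s\,u_1+z,$$
with $s>0$ and $z\perp e,u_0,u_1$. For $\rho>0$ put
$$T=(1+\rho)^4,\qquad \Omega_\rho=[T,11T]\times(0,T].$$

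Our field will vanish unless $\rho>0$, $(t,s)\in\Omega_\rho$, and $\|z\|\le(1-\gamma)/4$. In this region $\langle v_\pm-v_\mp,y\rangle=s(1-\gamma)>0$. Every other $v\in\mathcal V$ has inner product at most $\gamma$ with both $v_+$ and $v_-$, so $\langle v_\pm-v,y\rangle\ge(1-\gamma)/2-\|z\|>0$. Also $\|y-te\|\le3T\le3t$. By (S), both $e$ and $v_\pm$ belong to $V(y)$. In this region we take
$$G=P(t,\rho,s)\,e+Q(t,\rho,s)\,v_\pm .$$

Sum $f_\phi$ over the two signs and integrate over the allowed $z$. Including the constant Jacobian, the result has the form
$$f(t,\rho,s)=a(t)\,b(\rho+s)\,k(s),\qquad k(s)=\cosh(\mu s)\,e^{-\|u_1\|^2s^2/2}.$$
Here $a$ and $b$ are positive Gaussian functions and $\mu=\langle u_1,\phi\rangle$. Since $\partial y/\partial t=e$ and $\partial y/\partial s=v_\pm$, condition (1) follows from
$$\int(P\,\partial_tf+Q\,\partial_sf)\ \ge\ c\int(P^2+Q^2)f. \tag{2}$$

*The thin layer.* Define the following functions of $\rho>0$:
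$$F=\frac{\rho}{1+\rho},\qquad F'=\frac1{(1+\rho)^2},\qquad \eta=\frac{FF'}{288},\qquad \lambda=\frac F2 .$$
Fix a $C^1$ probability density $\psi$ on $\mathbb R$ supported in $[0,1]$, and put
$$h(t,\rho,s)=\frac{F}{T\eta}\,\psi\Big(\frac tT-1\Big)\psi\Big(\frac s\eta\Big).$$
Below, $\iint$ denotes integration over $(t,s)$ at fixed $\rho$. We have $\iint h=F$ and $h\le CF'$. The logarithmic derivatives of $F$, $T$, and $\eta$ are bounded in absolute value by $C/\rho$, and $F/\rho=\sqrt{F'}$. Therefore
$$\iint\partial_\rho h=F',\qquad \int|\partial_\rho h|\,ds\le\frac{C\sqrt{F'}}{T},\qquad \int h^2\,ds\le\frac{CF'}{T}. \tag{3}$$
For fixed $s>0$, the function $h$ has compact support in $\rho\in(0,\infty)$. Since $\partial_sf=\partial_\rho f+abk'$, integration by parts in $\rho$ gives
$$-\int h\,\partial_sf=\int(\partial_\rho h)f-\int h\,a(t)\,b(\rho+s)\,k'(s). \tag{4}$$

*The error term.* For $0\le s\le\eta$ we have
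$$k'(s)\le s\mu^2k(s),\qquad k(s+\lambda)\ge e^{-3/2}\cosh(\mu\lambda)\,k(s)\ge\tfrac19\mu^2\lambda^2k(s).$$
Thus $k'(s)\le9\eta\lambda^{-2}k(s+\lambda)$ for every $\mu$, and
$$a(t)\,b(\rho+s)\,k'(s)\le9\eta\lambda^{-2}f(t,\rho-\lambda,s+\lambda).$$
Let $\xi$ be the density of the image of the measure $9\eta\lambda^{-2}h\,dt\,d\rho\,ds$ under the map $(t,\rho,s)\mapsto(t,\rho-\lambda,s+\lambda)$. It does not depend on $\phi$, and (4) yields
$$-\int h\,\partial_sf\ \ge\ \int(\partial_\rho h-\xi)f. \tag{5}$$

The map $\rho\mapsto\rho'=\rho-\lambda$ is a bijection of $(0,\infty)$ with derivative in $[1/2,1]$, and $1+\rho'\le1+\rho\le\frac32(1+\rho')$. Since $2(3/2)^4<11$ and $\eta+\lambda\le1$, the function $\xi(\cdot,\rho',\cdot)$ is supported in $\Omega_{\rho'}$. We have $9\eta\lambda^{-2}F=F'/8$, and both $F'$ and $1/T$ decrease. Hence
$$\iint\xi\le\frac{F'}4,\qquad \int\xi\,ds\le\frac{CF'}T. \tag{6}$$

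*Redistribution within each rectangle.* By (3), we can fix $c_1>0$ such that $c_1\iint h^2\le F'/4$ for all $\rho$. On $\Omega_\rho$ define
$$\nu=-\partial_\rho h+\xi+c_1h^2+M(\rho),$$
where $M(\rho)$ is chosen so that $\iint_{\Omega_\rho}\nu=0$. The rectangle has area $10T^2$, so (3) and (6) give
$$\frac{F'}{20T^2}\le M\le\frac{F'}{10T^2},\qquad \int_0^T|\nu|\,ds\le\frac{C\sqrt{F'}}T .$$
Suppressing $\rho$, put $\bar\nu(t)=\int_0^T\nu(t,s)\,ds$, and define on $\Omega_\rho$
$$P=-\frac1T\int_T^t\bar\nu(t')\,dt',\qquad Q_0=\frac sT\,\bar\nu(t)-\int_0^s\nu(t,s')\,ds',\qquad Q=Q_0-h .$$
Then $\partial_tP+\partial_sQ_0=-\nu$. Moreover, $P$ vanishes at $t=T$ and $t=11T$, and $Q_0$ vanishes at $s=0$ and $s=T$. Consequently,
$$\iint(P\,\partial_tf+Q_0\,\partial_sf)=\iint\nu f,\qquad P^2+Q_0^2\le\frac{CF'}{T^2}\le CM .$$

*Conclusion.* Integrate the last identity over $\rho$ and add (5). With integrals taken over the union of the rectangles,
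$$\int(P\,\partial_tf+Q\,\partial_sf)\ \ge\ \int(c_1h^2+M)f\ \ge\ c\int(P^2+Q^2)f .$$
All integrals converge absolutely, by the bounds above and the Gaussian decay of $f$. This proves (2). The field is bounded, and it is nonzero because the middle integral is positive. If $K\ge3$, then $\operatorname{av}(G)=0$, because $e$ and $v_\pm$ have average zero.

#### Case 2: the design is not proportional

*Coordinates.* Choose $\mathcal X_0$ so that $\tau$ is not constant on it. The numbers $\langle v_{\{x\}},\tau\rangle$, $x\in\mathcal X_0$, are not all zero, and there are at least three of them. So two of them, with indices $i\ne j$, have nonzero sum. Put
$$v_+=v_{\{i\}},\qquad v_-=v_{\mathcal X_0\setminus\{j\}}=-v_{\{j\}},\qquad \ell=\langle v_+-v_-,\cdot\rangle .$$
Let $w$ be the multiple of $\tau\mathbf 1_{\mathcal X_0}$ with $\ell(w)=1$.

By Lemma 1, $A=\{v_+,v_-\}$ is a face. Add a large multiple of $e$ to the vector $w_A$ constructed there. Then add a constant so that the result vanishes on $\mathcal X_0\setminus\{i,j\}$. We obtain
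$$y_*=\alpha\mathbf 1_{\{i\}}-\alpha'\mathbf 1_{\{j\}}+z_*,\qquad \alpha,\alpha'>0,\qquad \ell(y_*)=0,$$
where $z_*$ vanishes on $\mathcal X_0$. Adding constants does not affect the archetype sets. By (S), on an open cone around $y_*$ the plug-in rule splits $i$ off from $\mathcal X_0$ when $\ell>0$, and splits off $j$ when $\ell<0$. Write $V_+$ and $V_-$ for the corresponding spaces $V(y)$.

Set $a_+=\alpha\mathbf 1_{\{i\}}+z_*-\ell(\alpha\mathbf 1_{\{i\}})w$ and $a_-=y_*-a_+$. Then $\ell(a_\pm)=0$, and both $a_\pm/\tau$ and $w/\tau$ lie in $V_\pm$. Since $|\mathcal X_0|\ge3$, the vectors $a_+,a_-,w$ are linearly independent. Write
$$y=ta_++\rho a_-+sw+z,$$
with $z$ in a fixed complement of $\operatorname{span}(a_+,a_-)$ in $\ker\ell$. Then $\ell(y)=s$. For small $\delta_0>0$, the cone contains the region
$$\rho>1,\qquad (t-\rho)^2+s^2\le\delta_0^2\rho^2,\qquad \|z\|\le\delta_0 .$$

*The field.* For $\rho>1$ put
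$$\omega=\Big(1-\frac{(t-\rho)^2+s^2}{\delta_0^2\rho^2}\Big)_+^2,\qquad (P_1,P_2,P_3)=-\Big(1-\frac1\rho\Big)\frac{\omega}{\rho^3}\,(t,\rho,s),$$
and set all four functions to zero for $\rho\le1$. The $P_l$ are Lipschitz. Because $\omega/\rho^3$ is homogeneous of degree $-3$ on $\{\rho>1\}$,
$$\partial_tP_1+\partial_\rho P_2+\partial_sP_3=-\omega/\rho^4 .$$
Let $J=\int_{|s|}^\infty(\partial_tP_1-\partial_\rho P_2)(t,\rho,s')\,ds'$. For $\|z\|\le\delta_0$ define
$$G=(1+\operatorname{sgn}s)P_1\,a_++(1-\operatorname{sgn}s)P_2\,a_-+(P_3+J)\,w,$$
and put $G=0$ otherwise. Then $G/\tau\in V(y)$ almost everywhere.

Since $P_1$ and $P_2$ are even in $s$, we have $\partial_sJ=-\operatorname{sgn}(s)(\partial_tP_1-\partial_\rho P_2)$. So $G$ also has divergence $-\omega/\rho^4$ on $\{\|z\|\le\delta_0\}$. Next,
$$|P_l|\le C\omega/\rho^2,\qquad |\partial_tP_1|+|\partial_\rho P_2|\le C\sqrt\omega/\rho^3 .$$
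As $\omega$ decreases in $|s|$ and vanishes for $|s|>\delta_0\rho$, it follows that $|J|\le C\sqrt\omega/\rho^2$. Thus $\|G\|^2\le C\omega/\rho^4$.

Each coefficient of $G$ is absolutely continuous in its own coordinate. Integration by parts therefore gives
$$\int\partial_Gf_\phi=\int_{\|z\|\le\delta_0}\omega\rho^{-4}f_\phi\ \ge\ c\int\|G\|^2f_\phi ,$$
and $G$ is improving. ∎

### A.3 Proof of Theorem 2

Appendix A.2 covers $K=1$ and $K\ge3$. Let $K=2$, so that $\mathcal X_0=\mathcal X$, and put $m=\dim H=n-1$.

*Reduction.* Write $a^\circ=a-\operatorname{av}(a)\mathbf 1$ and $\theta=\phi^\circ$. Then
$$R(d,\phi)=\mathbb E_\phi\big(\operatorname{av}(d)-\operatorname{av}(\phi)\big)^2+\mathbb E_\phi\|d^\circ-\theta\|^2 .$$
By the Lehmann–Scheffé theorem, $d_0$ minimizes the first term among average-unbiased rules. For fixed $\operatorname{av}(\phi)$, the statistic $\operatorname{av}(Y)$ is independent of $Y^\circ$ and acts only as a randomization device.

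We may therefore work in $H$. The observation is $y\sim\mathcal N(\theta,\mathrm{Id})$, and the actions are the vectors $\alpha u$ with $\alpha\ge0$ and $u\in\mathcal V$. The plug-in rule is $d_0(y)=\Lambda(y)v(y)$, where $A(y)=\{v(y)\}$ almost everywhere. It suffices to show that any randomized rule whose risk never exceeds that of $d_0$ has the same risk as $d_0$. We use only that $\mathcal V$ is a finite, symmetric, spanning set of unit vectors satisfying (P).

*Coordinates.* The unit ball of $\Lambda$ is a polytope. The points $w_A/\Lambda(w_A)$ give one relative interior point of each of its proper faces. Take the barycentric subdivision of its boundary at these points (Rourke and Sanderson, 1972, Chapter 2). This divides $H$ into finitely many simplicial cones
$$\Big\{\sum_{k=1}^mt_kw_{A_k}:t_k\ge0\Big\},$$
one for each chain of faces $A_1\subset\dots\subset A_m$ with $\dim\operatorname{span}A_k=k$. The coefficients agree where cones meet. They define piecewise linear Lipschitz functions $t_1,\dots,t_m:H\to[0,\infty)$.

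Put $\Delta_u(y)=\Lambda(y)-\langle u,y\rangle$ and $s_k=t_1+\dots+t_{k-1}$, with $s_1=0$. Inside a cone, $A_1=\{v(y)\}$ and $\Lambda$ is linear. Hence, for $u\in\mathcal V$,
$$\Delta_u(y)=\sum_lt_l\,\Delta_u(w_{A_l})\ \ge\ c\sum_{l:\,u\notin A_l}t_l . \tag{7}$$
By (P), the vectors $w_{A_1},\dots,w_{A_{k-1}}$ form a basis of $\operatorname{span}A_{k-1}$. So if $u\in A_{k-1}$, then $\partial_ut_k=0$ inside the cone. If $u\notin A_{k-1}$, then (7) gives $s_k\le C\Delta_u$. In both cases, and trivially for $k=1$,
$$|\partial_ut_k|\le C\exp(C\Delta_u-s_k)\quad\text{almost everywhere.} \tag{8}$$

*The priors.* For $\delta_1,\dots,\delta_m\in(0,1]$ define
$$\pi=\exp\Big(-\sum_k(1+t_k)^{\delta_k}\Big),\qquad \kappa=\sum_k\delta_k(1+t_k)^{\delta_k-1}e^{-s_k}\le m .$$
From here on, no constant depends on the $\delta_k$. The unnormalized prior density $\pi$ has finite moments of all orders. Both $\log\pi$ and $\log\kappa$ are $C$-Lipschitz, and (8) gives
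$$|\partial_u\log\pi|\le Ce^{C\Delta_u}\kappa .$$

Let $\tilde\pi$ be the marginal density of $y$. The Lipschitz bound implies that $c\pi\le\tilde\pi\le C\pi$, and that the posterior density of $\theta$ is at most
$$C\exp\big(C\|\theta-y\|-\|\theta-y\|^2/2\big).$$
By integration by parts, the posterior mean is $y+b(y)$, where $b(y)=\mathbb E[\nabla\log\pi(\theta)\mid y]$. Since $\Delta_u$ and $\log\kappa$ are Lipschitz,
$$\|b(y)\|\le C,\qquad |\langle u,b(y)\rangle|\le Ce^{C\Delta_u(y)}\kappa(y)\quad\text{for all }u\in\mathcal V. \tag{9}$$

*Posterior loss.* As in Theorem 2 of MVXYZ, the Bayes action is the plug-in rule evaluated at the posterior mean. Let $v=v(y)$, $b=b(y)$, and $u\in A(y+b)$. The posterior loss of $d_0$ exceeds the minimum by
$$r(y)=\langle v,b\rangle^2+\langle u-v,y+b\rangle\,\langle u+v,y+b\rangle .$$
We also have
$$\Delta_u(y)+\langle u-v,y+b\rangle=\langle u-v,b\rangle ,$$
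and both terms on the left are nonnegative. The first bound in (9) gives $\Delta_u(y)\le C$. Since $\Delta_v(y)=0$, the second bound then shows that both terms on the left, and $|\langle v,b\rangle|$, are at most $C\kappa(y)$. If $u\ne v$, then (7) forces $t_1\le C\kappa$. With $W=\prod_k(1+t_k)$, we conclude that
$$r\le C\kappa^2+CW\kappa\,\mathbf 1\{t_1\le C\kappa\}.$$

*Average risk.* Integrate $r\tilde\pi$ over each cone in the coordinates $t$. The indicator confines $t_1$ to a bounded interval, on which $\pi$, $W$, and $\kappa$ vary by bounded factors. For fixed $t_2,\dots,t_m$, therefore,
$$\int_0^\infty\pi W\kappa\,\mathbf 1\{t_1\le C\kappa\}\,dt_1\le C\,(\pi W\kappa^2)\big|_{t_1=0}\le C\int_0^1\pi W\kappa^2\,dt_1 .$$
Let $Z(\delta)=\int_0^\infty(1+t)e^{-(1+t)^\delta}dt<\infty$. The substitution $x=(1+t)^\delta$ gives
$$\int_0^\infty\delta^2(1+t)^{2\delta-1}e^{-(1+t)^\delta}\,dt=\delta\int_1^\infty xe^{-x}\,dx\le\delta .$$
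Bound $\kappa^2$ by $m$ times the sum of its squared terms. In the $k$-th term, the factor $e^{-2s_k}$ makes the integrals over $t_1,\dots,t_{k-1}$ bounded. Hence
$$\int r\,\tilde\pi\ \le\ C\int_{[0,\infty)^m}\pi W\kappa^2\,dt\ \le\ C\sum_{k=1}^m\delta_k\prod_{l>k}Z(\delta_l). \tag{10}$$
Choosing $\delta_m$ first, then $\delta_{m-1}$, and so on, makes (10) arbitrarily small.

*Conclusion.* Suppose that $R(d,\theta)\le R(d_0,\theta)$ for all $\theta$. Both average risks are finite, because $R(d_0,\theta)\le C(1+\|\theta\|^2)$. Every prior above satisfies $\pi\ge\pi_0:=\exp(-\sum_k(1+t_k))>0$. Thus
$$0\le\int\big[R(d_0,\theta)-R(d,\theta)\big]\pi_0\,d\theta\le\int\big[R(d_0,\theta)-R(d,\theta)\big]\pi\,d\theta\le\int r\,\tilde\pi .$$
By (10), the two risks agree almost everywhere. Quadratic risks that are finite everywhere in a Gaussian location model are continuous, so the risks agree everywhere. ∎

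### A.4 Proof of Theorem 3

Let $u$ be a Lipschitz function with compact support. By mollification, we may test the inequality against $u^2$. This gives $\int u^2\|g\|^2\le4\int u\langle g,\nabla u\rangle$. The vectors $\mathbf 1$ and $v(y^\circ)$ form an orthonormal basis of $V(y)$, so the Cauchy–Schwarz inequality yields
$$\int u^2\|g\|^2\le16\int\big[(\partial_{\mathbf 1}u)^2+(\partial_{v(y^\circ)}u)^2\big].$$

Evaluate the coordinates of Appendix A.3 at $y^\circ$, and take
$$u=\chi(t_2,\dots,t_m)\,\zeta_L(\operatorname{av}(y),t_1).$$
Here $\chi$ is Lipschitz with compact support. The function $\zeta_L$ on $\mathbb R^2$ equals $1$ for $|x|\le L$, equals $2-\log|x|/\log L$ for $L\le|x|\le L^2$, and vanishes beyond. The functions $t_2,\dots,t_m$ have zero derivative along $\mathbf 1$ and $v(y^\circ)$. The right side is therefore at most $C_\chi\int_{\mathbb R^2}|\nabla\zeta_L|^2=O(1/\log L)$.

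Letting $L\to\infty$ and applying Fatou's lemma gives $\int\chi^2\|g\|^2=0$. Since $\chi$ is arbitrary, $g=0$ almost everywhere. ∎

## Appendix B. Additional Derivations

*Proof of Theorem 4.* The case $K=1$ is unchanged. For $K\ge2$, take one block $\mathcal X_0$ of size $2q$ and $K-2$ blocks of size $q$. Let $\mathcal V=\{v_S:S\subset\mathcal X_0,\ |S|=q\}$. This set is symmetric and spans $H$, and $\dim H\ge3$.

*Inadmissibility.* The quantile rule projects $y$ on the functions constant on its groups, so the criterion (1) applies to it. For $y$ near $e$, sorting keeps the blocks apart and splits $\mathcal X_0$ at its median. The upper half $S$ maximizes $\langle v_S,y\rangle$. Hence (S) holds with the new blocks, and Case 1 of Appendix A.2 applies verbatim. The resulting rule keeps the groups, so it is balanced. It also preserves the average if $K\ge3$.

*Admissibility.* For $K=2$, Appendix A.3 applies once we verify (P). Given $y\in H\setminus\{0\}$, let $D$ be the set of cells tied at the $q$-th largest value, and let $U$ be the set of cells above them. The face $A(y)$ consists of the $v_S$ with $U\subseteq S\subseteq U\cup D$ and $|S|=q$. Let $w_A$ be the average of these vectors.

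If the face has one element, then $A(w_A)=A(y)$ is immediate. Otherwise, $w_A$ equals $1$ on $U$, equals $-1$ outside $U\cup D$, and equals a constant strictly between these values on $D$. It is nonzero because $D\ne\mathcal X$, and it has the same maximizers as $y$. ∎
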